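# SINGLE VEHICLE ROUTING WITH A PREDEFINED CUSTOMER ORDER, UNIFIED LOAD AND MANY CORRELATED PRODUCTS: THE TRADE-OFF BETWEEN CAPACITY AND COST

Claude

*Autonomous unpublished manuscript*

A vehicle with one compartment of capacity $Q$ supplies $K$ products to $N$ customers in a given order. Travel costs are metric, different customers have independent demands, and no customer asks for more than $Q$ items. The demands of one customer for the $K$ products may have any joint distribution. The known dynamic programming algorithms for this problem take time exponential in $K$. For every fixed $\beta>1$ and $\varepsilon>0$ we construct, in randomized time polynomial in $N$, $K$ and $\log Q$, a policy for a vehicle of capacity $\beta Q$ whose expected cost is at most $\beta/(\beta-1)+\varepsilon$ times the optimal cost for capacity $Q$. Only samples of the demands are needed. If the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the constant $\beta/(\beta-1)$ is best possible for every $\beta$, and no constant is attainable without additional capacity. The same constant is obtained for the infinite-horizon average-cost problem, where the running time is also polynomial in the ratio of the depot distance to the cycle length.

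## 1. INTRODUCTION

In a vehicle routing problem with stochastic demands, the driver learns what a customer wants only on arrival. The vehicle must go back to the depot when its stock is insufficient, and it may go back earlier as a precaution. For one product and a given customer order, Yang, Mathur, and Ballou [15] showed that the optimal policy is described by one critical number per customer.

This paper concerns the *unified load* problem of Tatarakis and Minis [12], in which $K$ products share one compartment. Each visit to the depot now requires a decision on the composition of the load. Pandelis, Karamatsoukis, and Kyriakidis [9] proved that the optimal policy has a threshold-type structure for every $K$ and every joint distribution of a customer's demands. Their thresholds are functions of $K-1$ variables, and their algorithm works with on the order of $NQ^K$ states. They report that it handles three or four products. This leaves open what can be achieved when the number of products is large.

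We answer this question. Suppose that a vehicle of capacity $\beta Q$, $\beta>1$, must be operated in polynomial time, at an expected cost of at most $\varrho$ times the optimum for capacity $Q$. We prove that

(i) this is possible if $1/\beta+1/\varrho<1$ (Theorem 1);

(ii) this is impossible if $1/\beta+1/\varrho>1$, provided that the Small Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).

The assumptions on the demands are those of [9]. In particular, the products need not be independent, and a single customer may empty the vehicle. To our knowledge, no constant guarantee in time polynomial in $K$ was known for general joint distributions, with or without additional capacity.

Both a large $K$ and dependence between products are natural in applications. In ex-van sales [12] a shop buys a basket of related goods, and in field service a repair uses several parts together. For one repair, with holding costs in place of a capacity, Mamer and Smith [7] found the optimal kit by a minimum cut. Teunter [13] gave heuristics for tours with several repairs.

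Constant guarantees are known for one product, even when the order must also be chosen; see Bertsimas [1], Gupta, Nagarajan, and Ravi [3], and the tight fixed-order bounds of Zhao and Xiao [16]. These results charge the depot trips to the volume delivered, which cannot be done here. For example, let each of $N=Q$ customers order one item of a uniformly random product, with $K$ much larger than $\beta Q$. The total demand fits in the vehicle, yet almost every customer causes a shortage.

The closest result to ours is the bicriteria approximation of Xie and Ahmed [14] for chance-constrained covering, which has the same form of trade-off but concerns a single decision. Our rounding also draws on two other sources. Coester et al. [2] round fractional solutions of a caching problem with batched fetches, losing constant factors in space and cost. Levi et al. [6] place replenishment orders at randomly shifted, equally spaced values of the cumulative fractional orders. Sampling for a bounded number of stages is known from Swamy and Shmoys [11], breakpoints of monotone value functions from Halman et al. [4], and shifted decompositions from Hochbaum and Maass [5].

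Two further ideas are needed. After a shortage, the owed items compete for space with the new load. We give three linear inequalities that account for this with no loss in the constant (Lemma 3). Also, our problem has $N$ stages, so its scenario tree is exponentially large. We first compute a polynomial list of loads, and then merge customers into groups determined by the value function of that same list. A bounded number of groups at a time turns out to suffice (Lemmas 5 and 6).

Section 2 contains the model, the algorithm and its analysis. Section 3 proves the lower bound, Section 4 treats the infinite horizon, and Section 5 concludes.

## 2. THE FINITE-HORIZON PROBLEM

The depot is node $0$, and the customers are served in the order $1,\dots,N$. The travel costs $c_{j0}=c_{0j}>0$ and $c_{j,j+1}$ are rational and satisfy the triangle inequalities
$$|c_{j0}-c_{j+1,0}|\le c_{j,j+1}\le c_{j0}+c_{j+1,0}.\tag{1}$$
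A *load* is a vector $z\in\mathbb Z_+^K$, and $|z|=\sum_i z_i$ is its size. Inequalities, minima $z\wedge z'$ and positive parts of vectors are taken componentwise. The demands $\xi^1,\dots,\xi^N$ are independent random vectors in $\mathbb Z_+^K$ with $|\xi^j|\le Q$.

A vehicle of capacity $C\ge Q$ starts with any load of size at most $C$. Suppose that it reaches customer $j$ with load $z$.

- If $\xi^j\le z$, its load becomes $z-\xi^j$.
- Otherwise there is a *shortage*. The vehicle delivers what it can and fetches the $o=|(\xi^j-z)^+|$ owed items from the depot, together with any new load of size at most $C-o$. This *corrective return* costs $a_j=2c_{j0}$.

In either case the vehicle may then travel to customer $j+1$ through the depot, and take any load of size at most $C$. This *preventive return* has the additional cost $b_j=c_{j0}+c_{0,j+1}-c_{j,j+1}$. We put $b_0=b_N=0$. These are the decisions of [9], except that we do not insist on filling the vehicle. By the monotonicity proved there, this does not change the optimal cost.

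Let $L=c_{01}+\sum_{j<N}c_{j,j+1}+c_{N0}$. The minimum expected total cost is $f(C)=L+R(C)$, where $R(C)$ is the minimum expected cost of the returns. Put $D(s,t)=2\sum_{j=s}^{t-1}c_{j,j+1}$. From (1) we get
$$0\le b_j\le\min\{a_j,a_{j+1}\}\quad(1\le j<N),\qquad a_j\le L\quad(1\le j\le N),\tag{2}$$
$$|a_s-a_t|\le D(s,t),\qquad b_s\ge a_t-D(s,t)\qquad(1\le s<t\le N).\tag{3}$$
The last inequality follows from $b_s\ge a_{s+1}-2c_{s,s+1}$.

**THEOREM 1:** *Fix a rational $\beta>1$ and $\varepsilon>0$. There is an algorithm that, given $\alpha\in(0,1)$ and access to independent samples of the demands, constructs a policy for capacity $\beta Q$. With probability at least $1-\alpha$, the expected total cost of this policy is at most*
$$L+\frac{\beta}{\beta-1}R(Q)+\varepsilon f(Q)\ \le\ \Big(\frac{\beta}{\beta-1}+\varepsilon\Big)f(Q).\tag{4}$$
*The construction, and each decision of the policy, take time polynomial in $N$, $K$, $\log Q$, $\log(1/\alpha)$ and the encoding length of the costs.*

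Throughout the proof, $r\ge2$ is an integer with $\beta-1/r>1$, to be chosen at the end, and
$$\delta=\frac1r,\qquad \kappa=\beta-\delta,\qquad \rho=\frac{\kappa}{\kappa-1},\qquad m_0=\lceil48\rho r^2\rceil,\qquad M=rm_0 .$$
For the analysis only, we fix an optimal policy $\pi^*$ for capacity $Q$. Let $R_j$ be the expected cost of its corrective return at $j$ and its preventive return after $j$. Then $R(Q)=\sum_jR_j$ and $R_j\le2a_j$.

### 2.1. Grouped Problems

We write $(s,t]$ for the customers $s+1,\dots,t$. A *partition* $P$ is given by integers $0\le e_0<\dots<e_m\le N$, and its *groups* are the sets $(e_{k-1},e_k]$. It need not cover the whole route. Let $a(P)=\max_{e_0<j\le e_m}a_j$.

In the *grouped problem*, group $k$ acts as one customer. Its demand $\eta^k$ is the sum of the demands of its members, and its return costs are $a_{e_k}$ and $b_{e_k}$. The owed quantity is defined as
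$$o(z,\eta)=\min\{Q,\ |(\eta-z)^+|\}.$$

New loads are taken from a *menu*. This is a family of sets $\mathcal A(o)$, $0\le o\le Q$, of loads of size at most $\beta Q$, such that $0\in\mathcal A(o)\subseteq\mathcal A(o')$ for $o'\le o$. The set $\mathcal A(o)$ is available at a corrective return with owed quantity $o$. The set $\mathcal A(0)$ is available at the start and at preventive returns. The unrestricted vehicle of capacity $Q$ has the menu $\mathcal F(o)=\{\theta:|\theta|\le Q-o\}$.

The dynamic programming equations are $G_m\equiv0$ and
$$W_k(o)=\min_{\theta\in\mathcal A(o)}G_k(\theta),\tag{5}$$
$$F_k(z,\eta)=\begin{cases}G_k(z-\eta),&\eta\le z,\\ a_{e_k}+W_k(o(z,\eta)),&\text{otherwise,}\end{cases}\qquad H_k(z)=EF_k(z,\eta^k),\tag{6}$$
$$G_{k-1}(z)=\min\Big\{H_k(z),\ b_{e_{k-1}}+\min_{\theta\in\mathcal A(0)}H_k(\theta)\Big\}.\tag{7}$$
Note that $W_{k-1}(0)=\min_{\theta\in\mathcal A(0)}H_k(\theta)$. The minimum expected return cost is $V(P,\mathcal A)=W_0(0)$. As usual, it cannot be lowered by randomization or by information that is independent of the future demands.

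The first part of the next lemma is the monotonicity argument of [9], adapted to menus.

**LEMMA 1:** *For every menu and any distributions of the $\eta^k$, the functions $G_k$ and $H_k$ are non-increasing, $W_k$ is non-decreasing, and*
$$G_k(z)\le b_{e_k}+W_k(0).\tag{8}$$
*Moreover, if $e_{k-1}\ge1$, then*
$$W_{k-1}(o)\ge W_k(o)-D(e_{k-1},e_k).\tag{9}$$

**PROOF:** The sets $\mathcal A(o)$ are nested, so $W_k$ is non-decreasing. Inequality (8) is trivial for $k=m$ and follows from (7) otherwise. Hence, for $k\ge1$, we have $G_k(z)\le a_{e_k}+W_k(o)$ for all $z$ and $o$.

If $G_k$ is non-increasing, it follows from (6) that $F_k(z,\eta)$ is non-increasing in $z$ and is at least $G_k(z)$. Backward induction gives the monotonicity and $H_k\ge G_k$. Thus
$$G_{k-1}(z)\ge\min\{G_k(z),\ b_{e_{k-1}}+W_k(0)\}.$$
By (2) and (3), $b_{e_{k-1}}\ge b_{e_k}-D(e_{k-1},e_k)$. Together with (8) this gives $G_{k-1}(z)\ge G_k(z)-D(e_{k-1},e_k)$, and (9) follows. ■

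A group $(s,e]$ is called *short* if $D(s+1,e)\le\delta a_e$.

**LEMMA 2:** *If all groups of $P$ are short, then $V(P,\mathcal F)\le(1-\delta)^{-1}\sum_{e_0<j\le e_m}R_j$.*

**PROOF:** Let the grouped vehicle observe the individual demands of all customers up to the end of its current group. We make it arrive at each group with the load $z$ with which $\pi^*$ arrives at the first customer of that group.

Consider a group with last customer $e$ and total demand $\eta$. Call a return of $\pi^*$ *inner* if it is corrective at a customer of the group, or preventive between two of its customers. By (3), every inner return costs at least $(1-\delta)a_e$. Let $z'$ be the load of $\pi^*$ when the service of $e$ is complete. The grouped vehicle obtains $z'$ as follows.

*Case 1: There is no inner return.* Then $z'=z-\eta$, and nothing is paid.

*Case 2: There is an inner return and $\eta\le z$.* A preventive return gives $z'$ at cost $b_e\le a_e$.

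*Case 3: There is exactly one inner return and $\eta\not\le z$.* Before visiting the depot, $\pi^*$ delivers at most $z\wedge\eta$ in this group. It therefore leaves the depot with at least $(\eta-z)^++z'$. Hence $|z'|\le Q-o(z,\eta)$, and a corrective return gives $z'$ at cost $a_e$.

*Case 4: There are at least two inner returns and $\eta\not\le z$.* A corrective and a preventive return give $z'$ at cost at most $2a_e$.

Finally, if $\pi^*$ returns preventively after $e$, the grouped vehicle copies this return, merging it with the one in Case 2 or 4. Summing over the groups and taking expectations proves the lemma. ■

### 2.2. A Short List of Loads

**LEMMA 3:** *Consider a grouped problem with $m$ groups, in which the $\eta^k$ are independent and each is uniform on a given list of $n\ge2$ vectors. In time polynomial in $n^m$ and the input length, one can compute a set $\Theta$ of loads, containing $0$, such that the menu $\mathcal A(o)=\{\theta\in\Theta:|\theta|\le\kappa Q-o\}$ satisfies*
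$$V(P,\mathcal A)\le\rho\,V(P,\mathcal F).$$

**PROOF:** *The linear program.* Form the tree of demand histories. A node $v$ of depth $k\ge1$ has probability $n^{-k}$, a parent $v^-$, and costs $a_v=a_{e_k}$ and $b_v=b_{e_k}$.

The *unit* $(i,l)$ stands for the $l$th item of product $i$ to be delivered. Let $S_v$ consist of the units $(i,l)$ for which $l$ is at most the cumulative demand for product $i$ up to and including $v$. At the root, $S_v=\emptyset$. Put
$$\mathcal U=\bigcup_vS_v,\qquad \Delta_v=S_v\setminus S_{v^-},\qquad h_v=\min\{Q,|\Delta_v|\},\qquad \|x\|_v=\sum_{u\in\mathcal U\setminus S_v}x_u .$$

Every node has a variable $x^v\in[0,1]^{\mathcal U}$, representing the load on departure. Every node other than the root also has a variable $\tilde x^v\in[0,1]^{\mathcal U}$, representing the load after service, and variables $y_v,y'_v\in[0,1]$, representing the corrective and the preventive return. Write $s_v=\|x^{v^-}\|_v$ and $\tilde s_v=\|\tilde x^v\|_v$. We minimize $\sum_v\Pr(v)(a_vy_v+b_vy'_v)$ subject to
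$$\|x^v\|_v\le Q,\qquad x^{v^-}_u+y_v\ge1\quad(u\in\Delta_v),\tag{10}$$
$$\tilde x^v_u\le x^{v^-}_u+y_v,\qquad x^v_u\le\tilde x^v_u+y'_v\qquad(u\notin S_v),\tag{11}$$
$$s_v+(1-y_v)h_v\le Q,\qquad \tilde s_v+(1-y_v)h_v\le Q,\qquad s_v+\tilde s_v+(2-y_v)h_v\le2Q.\tag{12}$$
At the root only the first constraint in (10) is imposed.

The optimal value is at most $V(P,\mathcal F)$. To see this, take an optimal policy and let $y_v,y'_v$ indicate its returns. Represent a load $z$ by the indicator, restricted to $\mathcal U$, of the next $z_i$ units of each product $i$. Constraints (10) and (11) are immediate. Let $z$ be the load on arrival at $v$, and $\eta$ the demand there. If $y_v=0$, then $s_v=\tilde s_v\le Q-|\eta|$. If $y_v=1$, then
$$s_v\le Q-|z\wedge\eta|,\qquad \tilde s_v\le Q-\min\{Q,\ |\eta|-|z\wedge\eta|\},$$
so that $s_v+\tilde s_v\le2Q-h_v$. In both cases (12) holds.

*The rounding.* Take an optimal solution. Along each path from the root, starting at clock time $0$, give every node $v$ two consecutive intervals of lengths $y_v$ and $y'_v$, open on the left and closed on the right. Let $x(t)$ move linearly from $x^{v^-}$ to $\tilde x^v$ during the first interval, and from $\tilde x^v$ to $x^v$ during the second. Let $x(0)$ be the vector of the root. By (11), the coordinate of a unit that has not yet been demanded increases by at most the elapsed clock time.

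For $t$ in an interval of $v$, or for $t=0$ and $v$ the root, let
$$X(t)=\{u\in\mathcal U\setminus S_v:\ x_u(t)\ge1/\kappa\}.$$
Let $\theta(t)$ be the load that counts the units of each product in $X(t)$. Since $\|x(t)\|_v\le Q$, we have $|\theta(t)|\le\kappa Q$. Define $\Theta$ to consist of $0$ and all the loads $\theta(t)$.

Put $\gamma=1-1/\kappa=1/\rho$. Choose $U$ uniformly in $(0,\gamma]$, independently of the demands, and place *marks* at the times $U,U+\gamma,U+2\gamma,\dots$. The vehicle starts with $\theta(0)$. If the intervals of $v$ contain no mark, it makes no return at $v$. Otherwise it leaves $v$ with the load $\theta(t)$ of the last mark $t$ in these intervals. Two facts show that this is feasible and bound its cost.

(a) *If the first interval of $v$ contains no mark, there is no shortage at $v$.* Let $t_1$ be the right end of this interval. Let $t_0$ be the last mark in the intervals of the ancestors of $v$, or $0$ if there is none. Then $t_1-t_0<\gamma$. For $u\in\Delta_v$, (10) and (11) give
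$$x_u(t_0)\ge x_u^{v^-}-(t_1-y_v-t_0)\ge1-(t_1-t_0)>1/\kappa .$$
Thus $\Delta_v\subseteq X(t_0)$. The same holds for the other nodes visited since $\theta(t_0)$ was loaded, so this load covers all their demands together.

(b) *If the first interval of $v$ contains exactly one mark $t$, then $|\theta(t)|\le\kappa Q-h_v$.* Let $w$ be the distance of $t$ from the left end, and put $\lambda=w/y_v$. Both $w$ and $y_v-w$ are at most $\gamma$. If $\lambda\le1/2$, add the first and third inequalities of (12) with weights $1-2\lambda$ and $\lambda$. If $\lambda>1/2$, add the second and third with weights $2\lambda-1$ and $1-\lambda$. In both cases we obtain
$$(1-\lambda)s_v+\lambda\tilde s_v+\big(1-\max\{w,y_v-w\}\big)h_v\le Q .$$
Hence $\|x(t)\|_v\le Q-h_v/\kappa$, which proves (b).

Charge $a_v$ to each mark in the first interval of $v$, and $b_v$ to each mark in the second. If $v$ has a mark and no shortage, one preventive return is made, and it costs $b_v\le a_v$. If there is a shortage, then by (a) the first interval has a mark. When this is the only mark of $v$, one corrective return suffices by (b), because the owed quantity is at most $h_v$. When $v$ has another mark, the vehicle makes a corrective return with new load $0$ and then a preventive return, at cost $a_v+b_v$.

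In every case the charges cover the cost. An interval of length $y$ contains $y/\gamma$ marks on average. The expected cost is therefore at most $\rho$ times the value of the linear program.

*The running time.* The cumulative demands at the $O(n^m)$ nodes divide the units of each product into $O(n^m)$ classes, whose members belong to the same sets $S_v$. Averaging each vector over each class preserves feasibility and cost. We may therefore use one coordinate per class, weighted by its cardinality, and the program has polynomial size. During one interval each class crosses the level $1/\kappa$ at most once. Hence $\Theta$ has polynomial size and can be listed in polynomial time. ■

### 2.3. The Algorithm

Lemma 3 is efficient only for a bounded number of groups. A grouped vehicle also has an advantage over a real one: after a shortage it is moved to the end of its group at no further cost. The algorithm chooses groups for which this advantage is small.

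**Algorithm**

**Step 0.** Draw $n$ independent samples of $(\xi^1,\dots,\xi^N)$, with $n$ as in Lemma 4. In the *sampled* grouped problem of a partition, the group demands are independent, and each is uniform on the $n$ sampled sums for that group. Its quantities carry hats.

**Step 1.** (Determination of the loads.) Apply Lemma 3 to the sampled problem of every partition with at most $M$ groups. Let $\Theta$ be the union of the resulting sets, and define the menu
$$\mathcal B(o)=\big\{\theta\in\Theta:\ |\theta|\le\beta Q-\delta Q\lceil o/(\delta Q)\rceil\big\}.\tag{13}$$
It is determined by its values on the $r+1$ points of $\mathcal O=\{0,\delta Q,\dots,Q\}$.

**Step 2.** (Determination of the groups.) For each *segment* $(p,q]$, $0\le p<q\le N$, set $e=q$, let $P_q$ be empty, and put $\hat G^q\equiv\hat W^q\equiv0$. For $t=q-1,\dots,p$ do the following:

1. Set $e(t)=e$. Let $P_t$ consist of the group $(t,e]$ followed by the groups of $P_e$.
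2. If $P_t$ has more than $M$ groups, reject the segment and go to the next segment.
3. Let $\hat G^t,\hat W^t,\hat F^t,\hat H^t$ be the functions $G_0,W_0,F_1,H_1$ of the sampled problem of $P_t$ with menu $\mathcal B$.
4. If $t>p$ and
$$D(t,e)>\delta a_e\quad\text{or}\quad \hat W^t(o)>\hat W^e(o)+\delta a_e\ \text{ for some }o\in\mathcal O,\tag{14}$$
call $t$ a *breakpoint* and set $e=t$.

A segment that is not rejected is *accepted*. Its *value* is $\hat W^p(0)=\hat V(P_p,\mathcal B)$.

**Step 3.** By a shortest path computation, divide $(0,N]$ into accepted segments so as to minimize the sum of their values and of the costs $b_j$ at the cuts between them.

**Step 4.** (The policy.) Make a preventive return at every cut. Enter each segment $(p,q]$ with a load that minimizes $\hat H^p$ over $\mathcal B(0)$, and take $p$ as the first *decision point*. At a decision point $t<q$ with load $z$, do the following:

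1. If $\hat G^t(z)<\hat H^t(z)$, return preventively and take a load that minimizes $\hat H^t$ over $\mathcal B(0)$.
2. Serve $t+1,\dots,e(t)$ without preventive returns, until a shortage occurs. If none occurs, the next decision point is $e(t)$.
3. If a shortage occurs at $j$ with owed quantity $o$, take a new load that minimizes $\hat G^j$ over $\mathcal B(o)$. The next decision point is $j$.

Segments with one customer are always accepted, so Step 3 is feasible. By (13), the policy respects the capacity $\beta Q$.

No customer strictly between $t$ and $e=e(t)$ satisfies (14). Therefore
$$D(j,e)\le\delta a_e,\qquad \hat W^j(o)\le\hat W^e(o)+\delta a_e\qquad(t<j\le e,\ 0\le o\le Q).\tag{15}$$
In particular, all groups formed in Step 2 are short.

**LEMMA 4:** *For some $n=O_{\beta,r}\big(N^4(K\log(Q+1)+\log(N/\alpha))\big)$, the following holds with probability at least $1-\alpha$. For every partition $P$ with at most $M$ groups, both menus $\mathcal F$ and $\mathcal B$, every $k$, and every load $z$ of size at most $\beta Q$,*
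$$\big|\hat H_k(z)-E\hat F_k(z,\eta^k)\big|\le\delta a(P)/N^2 .\tag{16}$$
*Here the samples are held fixed and $\eta^k$ has its true distribution.*

**PROOF:** Fix $P$, $k$, $z$ and a menu that does not depend on the samples. The function $\hat F_k$ takes values in $[0,Ma(P)]$. It depends only on the samples of customers after $e_k$, which are independent of those of group $k$. By Hoeffding's inequality, (16) fails with probability at most $2\exp(-2n\delta^2/(M^2N^4))$.

Apply this to $\mathcal F$, and to every menu of the form (13) in which $\Theta$ is replaced by $0$ and at most $(M+1)(r+1)$ other loads of size at most $\beta Q$. There are at most $(N+1)^{M+1}$ partitions and $(\beta Q+1)^K$ loads. A union bound therefore gives the stated $n$.

This also covers the random menu $\mathcal B$. For a given $P$, retain from $\Theta$ only $0$ and one minimizer in (5) for each $k$ and each $o\in\mathcal O$. When $o=0$ and $k<m$, choose a minimizer of $\hat H_{k+1}$, which also minimizes $\hat G_k$. By backward induction, the smaller menu produces the same functions (5)–(7). ■

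From now on we assume that (16) holds. Backward induction in (5)–(7), over at most $N$ groups, gives $\hat V(P,\mathcal F)\le V(P,\mathcal F)+\delta a(P)/N$. Also, $\mathcal B(o)$ contains every load in $\Theta$ of size at most $\kappa Q-o$. Lemmas 2 and 3 therefore show that, for every partition into at most $M$ short groups,
$$\hat V(P,\mathcal B)\le\rho\Big(\frac1{1-\delta}\sum_{e_0<j\le e_m}R_j+\frac{\delta a(P)}N\Big).\tag{17}$$

We next compare the value of a segment with the real cost of the policy. Put $\Gamma=(1+\delta)/(1-\delta)$.

**LEMMA 5:** *On an accepted segment $(p,q]$, the expected cost of the returns made in Step 4, excluding those at the cuts, is at most $\Gamma\big(\hat W^p(0)+\delta L/N\big)$.*

**PROOF:** Let $J_t(z)$ be this cost from decision point $t$ with load $z$, and put $\tau=\delta L/N^2$. We prove by backward induction that
$$J_t(z)\le\Gamma\big(\hat G^t(z)+(q-t)\tau\big).$$
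This is clear for $t=q$. Let $t<q$ and $e=e(t)$. Let $z'$ be the load with which the vehicle goes on to customer $t+1$, and let $\eta$ be the total demand of $(t,e]$.

Define a random variable $Y$ as follows. If $\eta\le z'$, let $Y=J_e(z'-\eta)$. Otherwise the first shortage occurs at some $j\in(t,e]$, with an owed quantity $o'\le o(z',\eta)$, and a new load $\theta$ is taken. In that case let $Y=a_j+J_j(\theta)$. Since the customers are independent, $EY$ is the expected cost after leaving with $z'$.

In the case of a shortage, (3), (15) and the identity $1+\delta+\Gamma\delta=\Gamma$ give
$$a_j+\Gamma\hat G^j(\theta)=a_j+\Gamma\hat W^j(o')\le(1+\delta)a_e+\Gamma\big(\hat W^e(o(z',\eta))+\delta a_e\big)=\Gamma\hat F^t(z',\eta).$$
By the induction hypothesis, in both cases
$$Y\le\Gamma\big(\hat F^t(z',\eta)+(q-t-1)\tau\big).$$
Now (16) and (2) yield $EY\le\Gamma(\hat H^t(z')+(q-t)\tau)$. If a preventive return was made at $t$, we add $b_t\le\Gamma b_t$. In view of (7), this completes the induction. The initial load satisfies $\hat G^p(z)=\hat W^p(0)$, which proves the lemma. ■

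It remains to show that enough segments are accepted. Define
$$\mu_j=\frac{2c_{j,j+1}+R_j}{\min\{a_j,a_{j+1}\}},\qquad 1\le j<N .$$

**LEMMA 6:** *If $\sum_{j=p+1}^{q-1}\mu_j\le r$, then the segment $(p,q]$ is accepted.*

**PROOF:** Suppose that it is rejected. Then there are $M$ breakpoints, say $q=t_0>t_1>\dots>t_M>p$. Since $M=rm_0$, there is an $i$ such that $s=t_{i+m_0}$ and $e=t_i$ satisfy $\sum_{j=s}^{e-1}\mu_j\le1$.

Let $A=\max_{s\le j\le e}a_j$. By (3), $a_j$ and $a_{j+1}$ differ by a factor of at most $1+\mu_j$, and the product of these factors over $s\le j<e$ is less than $3$. Using also $R_e\le2A$, we get
$$a_j\ge A/3\quad(s\le j\le e),\qquad D(s,e)\le A,\qquad \sum_{s<j\le e}R_j\le3A .$$

Let $P'$ be the partition of $(s,e]$ by the breakpoints. It has $m_0$ short groups, so (17) and $\delta\le1/2$ give $\hat V(P',\mathcal B)\le7\rho A$. In the sampled problem of $P_s$ one may act optimally for $P'$ and then return preventively. Hence, by Lemma 1, for every $o$,
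$$\hat W^s(o)\le b_s+\hat W^s(0)\le b_s+\hat V(P',\mathcal B)+b_e+\hat W^e(0)\le\hat W^e(o)+9\rho A .$$
Consequently the function $\Phi(t)=\sum_{o\in\mathcal O}\hat W^t(o)+(r+2)D(t,q)$ satisfies
$$\Phi(s)-\Phi(e)\le9\rho A(r+1)+(r+2)A\le16\rho rA .\tag{18}$$

On the other hand, let $t'<t$ be consecutive members of $t_{i+m_0},\dots,t_i$. Then
$$\Phi(t')-\Phi(t)=D(t',t)+\sum_{o\in\mathcal O}\big[\hat W^{t'}(o)-\hat W^t(o)+D(t',t)\big].$$
All $r+2$ terms are non-negative by (9). By (14), one of them exceeds $\delta a_t\ge A/(3r)$. Therefore $\Phi(s)-\Phi(e)>m_0A/(3r)\ge16\rho rA$, which contradicts (18). ■

**PROOF OF THEOREM 1:** Lay half-open intervals of lengths $\mu_1,\dots,\mu_{N-1}$ consecutively on the real line. Take a grid of spacing $r$ with a uniformly random shift, and cut the route after $j$ if the $j$th interval contains a grid point. By Lemma 6, all resulting segments are accepted.

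A cut after $j$ has probability at most $\delta\mu_j$. By (2), the expected cost of the cuts is at most $\delta\sum_jb_j\mu_j\le\delta(2L+R(Q))$, so some shift achieves this bound. Summing (17) over its at most $N$ segments, we see that the minimum in Step 3 is at most
$$\delta\big(2L+R(Q)\big)+\rho\Big(\frac{R(Q)}{1-\delta}+\delta L\Big).$$
By Lemma 5, the expected return cost of the policy is then at most
$$\Gamma\Big(\frac{\rho}{1-\delta}+\delta\Big)R(Q)+\Gamma\delta(3+\rho)L .$$
As $\delta\to0$, the two coefficients are $\beta/(\beta-1)+O_\beta(\delta)$ and $O_\beta(\delta)$. A sufficiently large $r$, depending only on $\beta$ and $\varepsilon$, gives (4).

The number $M$ is now a constant. Step 1 solves at most $(N+1)^{M+1}$ linear programs of polynomial size, so $\Theta$ has polynomial size. Once the minima in (5) and (7) for the later groups are stored, a value $\hat H^t(z)$ or $\hat G^t(z)$ is found by a recursion of depth at most $M$ with $n$ branches at each level. All minima over $\mathcal B(o)$ are found by enumeration. Hence Steps 2 and 3, and each decision in Step 4, take polynomial time. ■

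*Remark 1:* The policy retains a threshold-type structure. By Lemma 1, if it proceeds directly from a decision point with load $z$, it does so with every load $z'\ge z$. The thresholds are never tabulated.

*Remark 2:* For small $\varepsilon$ the degree of the polynomial is $O_\beta(\varepsilon^{-3})$. The theorem concerns what is possible in polynomial time, and we do not claim that the algorithm is practical as it stands.

*Remark 3:* The linear program and the rounding in Lemma 3 do not use independence. Suppose that the demands of all $N$ customers, with arbitrary dependence, are given by an explicit scenario tree. The rounding then gives a randomized policy for capacity $\beta Q$ that satisfies (4) with $\varepsilon=0$, in time polynomial in the size of the tree and the data.

## 3. THE HARDNESS OF THE FINITE-HORIZON PROBLEM

The Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [10] is the following unproved assertion. For every $\omega>0$ there is a $\zeta>0$ such that it is NP-hard to distinguish two kinds of regular weighted graphs: those in which some set containing a fraction $\zeta$ of the vertices has edge expansion at most $\omega$, and those in which all such sets have edge expansion at least $1-\omega$. We use it only through the next result.

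**LEMMA 7** (Manurangsi [8, Lemma 9 of the arXiv version])**:** *Assume SSEH and fix $\omega>0$. Given a bipartite graph with sides $\mathcal X$ and $\mathcal Y$ of size $n$, it is NP-hard to distinguish the following cases.*

*Case 1: It has a complete bipartite subgraph with at least $(1/2-\omega)n$ vertices on each side.*

*Case 2: It has no complete bipartite subgraph with at least $\omega n$ vertices on each side.*

**THEOREM 2:** *Assume SSEH, and fix a rational $\beta>1$ and $0<\varepsilon<1/(\beta-1)$.*

*(i) Given an instance and a number $B$, it is NP-hard to distinguish $f(Q)\le B$ from $f(\beta Q)\ge\big(\frac{\beta}{\beta-1}-\varepsilon\big)B$. This holds even for identically distributed demands in $\{0,1\}^K$ with an explicitly listed mass function.*

*(ii) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no policy for capacity $\beta Q$ that is constructed and executed in randomized polynomial time has expected cost at most $\big(\frac{\beta}{\beta-1}-\varepsilon\big)f(Q)$ on all instances. For capacity $Q$, no constant multiple of $f(Q)$ can be guaranteed.*

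**PROOF:** Choose a fraction $\chi=l/2^k\in(0,1/\beta)$ close to $1/\beta$, and put $\nu=(1-\beta\chi)/4$. Then choose $N$ so large that $\sigma=1/N$ satisfies
$$\sigma\le\frac{\nu}{2\beta},\qquad \frac{1-2\sigma}{1-\chi+4\sigma}\ge\frac{\beta}{\beta-1}-\varepsilon .\tag{19}$$
Let $T=\lceil1/(\nu\sigma)\rceil$ and $\omega=\sigma/(Tk)$. Take a graph as in Lemma 7. We may assume that $\nu n^k\ge T$. Say that $y\in\mathcal Y^k$ *needs* $x\in\mathcal X^k$ if $x_i$ and $y_i$ are non-adjacent for every $i$.

Choose a prime $p$ between $N^2n^k$ and $2N^2n^k$, and identify $\mathcal X^k$ with a subset of the field $\mathbb F_p$. The products are the elements of $\mathcal X^k\times\mathbb F_p$, so $K=n^kp$. Each customer draws $y\in\mathcal Y^k$ and $u,v\in\mathbb F_p$ uniformly and independently, and orders one item of product $(x,u+vx)$ for every $x$ that $y$ needs. Put
$$Q=\lceil(\chi+\sigma)K\rceil+n^k,\qquad c_{j0}=\tfrac12,\qquad c_{j,j+1}=\sigma,\qquad B=N(1-\chi+4\sigma).$$
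The instance has polynomial size. Every demand has size at most $n^k\le Q$. Moreover, $a_j=1$ and $L\le2=2\sigma N$.

*Case 1.* Let $\mathcal X'$ and $\mathcal Y'$ be the sides of the complete subgraph. Define integers $\varphi(x)$ and $\psi(y)$ with $k$ binary digits as follows. The $i$th digit of $\varphi(x)$ is $1$ exactly when $x_i\in\mathcal X'$. The $i$th digit of $\psi(y)$ is $0$ exactly when $y_i\in\mathcal Y'$. If $y$ needs $x$, each digit of $\varphi(x)$ is at most the corresponding digit of $\psi(y)$, so $\varphi(x)\le\psi(y)$.

For uniform $x$, the digits of $\varphi(x)$ are independent, and each is $0$ with probability at most $1/2+\omega$. For uniform $y$, the digits of $\psi(y)$ are independent, and each is $0$ with probability at least $1/2-\omega$. Coupling them with fair digits and using $k\omega\le\sigma$, we obtain
$$\Pr(\varphi(x)<l)\le\chi+\sigma,\qquad \Pr(\psi(y)<l)\ge\chi-\sigma .$$

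Let $\theta$ contain one item of every product $(x,w)$ with $\varphi(x)<l$. Since $|\theta|\le Q-n^k$, the vehicle can start with $\theta$ and restore it at every corrective return. A shortage then requires that the customer has $\psi(y)\ge l$ or shares a product with an earlier customer. The latter event has probability at most $Nn^k/p\le\sigma$. Hence
$$f(Q)\le L+N(1-\chi+2\sigma)\le B .$$

*Case 2.* We first claim that any subsets of $\mathcal X^i$ and $\mathcal Y^i$ of density at least $i\omega$ contain a pair that is non-adjacent in every coordinate. For $i=1$ this is the assumption. For $i>1$, consider in each subset the first coordinates whose fibers have density at least $(i-1)\omega$. These have density at least $\omega$ on each side. Choose a non-adjacent pair among them and apply induction to the two fibers. This proves the claim.

By (19) and $1/p\le\sigma$,
$$\beta Q\le\beta(\chi+\sigma)K+2\beta K/p\le(1-2\nu)K .$$
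Thus any load of size at most $\beta Q$ lacks at least $2\nu K$ products. Fix such a load. Let $X$ be the set of $x$ for which at least $\nu p$ products $(x,w)$ are absent. Then $X$ has density at least $\nu$, so it contains $T$ disjoint sets, each of density at least $\nu/(2T)\ge k\omega$. By the claim, for each of these sets, the $y$ that need none of its elements have density less than $k\omega$. Hence, with probability at least $1-Tk\omega=1-\sigma$, the customer's $y$ needs at least $T$ elements of $X$.

Fix such a $y$, and let $Z$ be the number of absent products that the customer orders. The variables $u+vx$ are uniform and pairwise independent. Therefore $EZ\ge T\nu\ge1/\sigma$ and $\operatorname{Var}Z\le EZ$. Chebyshev's inequality gives $\Pr(Z=0)\le\sigma$.

Whatever the load on arrival, each customer thus causes a shortage with probability at least $1-2\sigma$. Hence $f(\beta Q)\ge N(1-2\sigma)$, and (i) follows from (19).

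For (ii), apply (i) with $\varepsilon/2$. In these instances the total cost is bounded by a constant, so repeated simulation of the supposed policy would distinguish the two cases with bounded error. Finally, a policy for capacity $Q$ is feasible for every capacity $\beta Q$, and $\beta/(\beta-1)\to\infty$ as $\beta\downarrow1$. ■

## 4. THE INFINITE-HORIZON PROBLEM

Suppose now, as in [9], that customer $1$ follows customer $N$ indefinitely. The cost $c_{N1}$ satisfies the analogue of (1), and the demands are drawn afresh in every cycle. Let $g(C)$ be the minimum long-run expected average cost per cycle for capacity $C$. Assume that the cycle length $L^\circ=c_{12}+\dots+c_{N-1,N}+c_{N1}$ is positive, and put $\Lambda=(c_{01}+c_{N0})/L^\circ$.

**THEOREM 3:** *Fix a rational $\beta>1$ and $0<\varepsilon<1/(\beta-1)$.*

*(i) One can construct a policy for capacity $\beta Q$ whose average cost is, with probability at least $1-\alpha$, at most $\big(\frac{\beta}{\beta-1}+\varepsilon\big)g(Q)$. The construction and each decision take time polynomial in $\Lambda$ and the parameters of Theorem 1.*

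*(ii) Under SSEH it is NP-hard to distinguish $g(Q)\le B$ from $g(\beta Q)\ge\big(\frac{\beta}{\beta-1}-\varepsilon\big)B$, even when $\Lambda=1$.*

**PROOF:** Let $\varepsilon'>0$ and $T=\lceil\Lambda/\varepsilon'\rceil$. Let $f_T(Q)$ be the optimal cost of the finite-horizon problem formed by $T$ cycles.

Conditionally on the past, the behavior of any infinite-horizon policy during $T$ consecutive cycles becomes a policy for that problem when the first and last depot legs are added. Its expected cost during these cycles is therefore at least $f_T(Q)-c_{01}-c_{N0}$. Since $g(Q)\ge L^\circ$, we get
$$f_T(Q)\le Tg(Q)+\Lambda L^\circ\le(1+\varepsilon')\,Tg(Q).$$

Apply Theorem 1 with accuracy $\varepsilon'$ to the $TN$ customers. Repeat the resulting policy, passing through the depot between repetitions. Its average cost per cycle is at most $\big(\frac{\beta}{\beta-1}+\varepsilon'\big)(1+\varepsilon')g(Q)$. For small $\varepsilon'$ this proves (i).

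For (ii), take the instance of Theorem 2 with $c_{N1}=\sigma$, so that $\Lambda=1$. In Case 1, repeating the finite-horizon policy gives $g(Q)\le f(Q)\le B$. In Case 2, the bound on the shortage probability holds at every visit, so $g(\beta Q)\ge N(1-2\sigma)$. ■

## 5. CONCLUSIONS

We studied the unified load problem with independent customers, arbitrarily many products, and arbitrary dependence among the demands of each customer. In polynomial time, a vehicle that is $\beta$ times as large can be operated within a factor $\beta/(\beta-1)+\varepsilon$ of the optimal cost for the original vehicle. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this constant cannot be lowered for any $\beta$. For example, doubling the capacity gives the factor $2+\varepsilon$, and under these assumptions no factor below $2$ is possible. The same constant governs the average-cost problem when $\Lambda$ is polynomially bounded.

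It remains open whether the guarantee can be obtained in time polynomial in $1/\varepsilon$ as well. We have also not treated the discounted criterion, or dependent customers whose demands are given by a simulator in place of an explicit tree.
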